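# Emit Every Few Rounds: A Short Proof for Enumerating the Edges of a Spanning Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casel and Neubert showed how to output a minimum spanning tree of a connected undirected graph edge by edge, with little time between outputs. Let the graph have $n$ vertices, $m$ edges and maximum degree $\Delta$, and let $\mathcal T$ bound the runtime of some minimum spanning tree algorithm. They achieve delay $O(\max(\Delta,\mathcal T/n))$ without preprocessing if $\mathcal T$ is computable in $O(\Delta n)$ steps. They achieve delay $O(\mathcal T/n)$ after $O(n)$ preprocessing if $\mathcal T$ is computable in $O(m)$ steps.

We prove both bounds with one short argument that needs no credit accounting and no sorting, and that keeps the original space bounds. The same counting lemma gives their bounds for unweighted graphs: delay in the order of the average degree for undirected graphs, and of the maximum out-degree for directed graphs with a given root.

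## 1 Introduction

A process that consumes a spanning tree, such as the construction of a network, can often begin before the whole tree is known. It then matters how soon the first edge arrives and how long the pauses between edges are. These quantities are measured by the *preprocessing time* and the *delay*.

Can the work of a fast minimum spanning tree (MST) algorithm be spread evenly over the $n-1$ edges it outputs? The main result of Casel and Neubert [5, Theorems 6 and 7] says that it can, either after linear preprocessing or at an extra cost of the maximum degree per edge, provided the algorithm's time bound is cheap to compute. Their proof maintains an account of credits, and the price of an output changes as the algorithm learns the parameters of the graph. This note shows that it suffices to count rounds.

### Our Contribution

We reprove all four enumeration upper bounds of [5], listed in Table 1. Here $\overline\Delta$ is the average degree and $\Delta^+$ is the maximum out-degree. The symbols $\mathcal T$ and $\mathcal S$ bound the time and space of an MST algorithm that is used as a black box.

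**Table 1.** The bounds proved here. Undirected graphs are connected. In the directed case, every vertex is reachable from the given root.

| Variant | Preprocessing | Delay | Space | Here | In [5] |
|---|---|---|---|---|---|
| Undirected unweighted | none | $O(\overline\Delta)$ | $O(n)$ | Thm. 3 | Thm. 2 |
| Undirected weighted, $\mathcal T$ computable in $O(\Delta n)$ | none | $O(\max(\Delta,\mathcal T/n))$ | $O(n+\mathcal S)$ | Thm. 4(a) | Thm. 6 |
| Undirected weighted, $\mathcal T$ computable in $O(\overline\Delta n)$ | $O(n)$ | $O(\mathcal T/n)$ | $O(n+\mathcal S)$ | Thm. 4(b) | Thm. 7 |
| Directed unweighted, given root | none | $O(\Delta^+)$ | $O(n)$ | Cor. 7 | Cor. 12 |

We keep the plan of [5], in which easily found edges cover the time needed to complete the tree. We also keep its rules for selecting these edges. The rest of the argument is replaced as follows.

- **Timing.** One rule replaces all credit accounts: emit an edge after every constant number of *rounds*. Rounds may differ in length, so only their number has to be bounded (Section 2.4).
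- **Completing an unweighted forest.** An ordinary breadth-first search replaces the two-queue variant of Prim's algorithm and the further modification needed for its space bound (Section 3.1).
- **Completing a weighted forest.** If the black box breaks ties as we do, its tree contains the early edges automatically. This removes the reweighting and both exchange arguments that justify it. For black boxes that do arithmetic on weights, one inequality suffices (Section 3.2).
- **High degrees.** We skip the vertices of more than about twice the average degree, instead of sorting and renaming all vertices. The two weighted theorems then differ only in a degree threshold (Section 3.2).

Varying this threshold also gives intermediate tradeoffs between preprocessing and delay when $m$ is part of the input (Corollary 6). The lower bounds of [5] are separate results, which we neither use nor reprove.

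The ingredients have a long history. Selecting the lightest edge at each vertex goes back to Borůvka [1], and consistent tie breaking is standard [8]. Possible black boxes include the comparison-based algorithms of Chazelle [6] and of Pettie and Ramachandran [11], and the integer algorithm of Fredman and Willard [9].

Delaying outputs in a queue is a standard device, which [5] traces to Goldberg [10]. Versions of it appear in [2, Proposition 3] and in the Cheater's Lemma of Carmeli and Kröll [3]. Our Lemma 2 is this device with time measured in rounds. Deep, Hu and Koutris [7, Lemmas 3.1 and 3.2] use cheap outputs to hide a slow computation, and they also split their input by a degree threshold. The model, and the use of such a head start in graph algorithms, come from Casel, Friedrich, Neubert and Schmid [4].

## 2 Preliminaries and Techniques

We first fix the model, which is that of [5], and then prove the two lemmas we need.

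### 2.1 Graph Notation and Data Structure

The input is a simple graph $G=(V,E)$ with $V=\{1,\dots,n\}$, $n\ge2$ and $|E|=m$. Except in Section 3.3, it is undirected and connected, so $m\ge n-1$ and $\overline\Delta=2m/n\geq 1$.

The graph is stored as adjacency lists $G[v]$, and a degree can be read in constant time. We work on a word RAM with words of $\Omega(\log n)$ bits. Edge weights $w\colon E\to\mathbb R$ are accessed through constant-time comparisons. Remark 5 covers black boxes that need more than comparisons.

### 2.2 Spanning Trees

We may assume that all weights are distinct. To see this, let $\operatorname{id}(\{u,v\})=nu+v$ for $u<v$. For small enough $\varepsilon>0$, the weights $w+\varepsilon\cdot\operatorname{id}$ are distinct, and every MST for them is an MST for $w$. They are ordered like the pairs $(w(e),\operatorname{id}(e))$ under the lexicographic order. We answer all comparisons by this order, including those made by the black box. This takes constant time and does not change the input.

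Write $e(u)$ for the lightest edge at vertex $u$. One scan of $G[u]$ finds it.

**Lemma 1 (Borůvka).** *With distinct weights, every MST contains $e(u)$ for all $u\in V$.*

*Proof.* Otherwise, adding $e(u)$ to the tree closes a cycle. The other edge of this cycle at $u$ is heavier, and removing it gives a lighter spanning tree. ∎

### 2.3 Enumeration of Solution Parts

An enumeration algorithm outputs every edge of one (minimum) spanning tree exactly once. After its *preprocessing*, if any, the *delay* bounds the time until the first output and the time between consecutive outputs. Edges that have been found but not yet emitted wait in a linked list, the *solution queue*.

A *lazy-initialized* array can be created in constant time with a default value in every cell [4]. As in [5], we use such arrays only for unweighted graphs.

### 2.4 Counting Rounds for Upper Bounds

Our algorithms divide their own execution into *rounds*. A round is either one iteration of a loop or a prescribed number of steps. For the second kind, the program decrements a counter after each instruction, which costs a constant factor in time.

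**Lemma 2.** *Suppose that an algorithm appends each edge of a spanning tree to the solution queue exactly once, and that after preprocessing it works in rounds of $O(D)$ steps each. Suppose further that*

1. *for every $j\le n/2$, the first $j$ rounds append at least $j/2$ edges, and*
2. *there are $O(n)$ rounds in total.*

*Then the edges can be enumerated with delay $O(D)$, the same preprocessing and $O(n)$ additional space.*

*Proof.* Fix an integer constant $b\ge1$ such that there are at most $bn$ rounds. Emit the $k$-th edge at the end of round $4bk$, continuing with empty rounds once the algorithm has finished.

If $k\le n/4$, then by (1) this edge is available after round $2k$. If $k>n/4$, then $4bk>bn$, so the algorithm has finished and all edges are available. Each output takes $4b$ rounds, and the queue holds fewer than $n$ edges. ∎

The rule for emitting never refers to $D$. The algorithm is therefore free to learn $D$ while it runs.

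## 3 Theoretical Results

Both undirected algorithms have two phases. The first spends one round per vertex and provides condition (1) of Lemma 2, because an edge has only two endpoints. The second completes the tree and is cut into $O(n)$ rounds.

### 3.1 Undirected Unweighted Spanning Trees

**Phase 1: Selection.** Initially no vertex is marked. In round $u=1,\dots,n$, if $u$ is unmarked, append the first edge $\{u,v\}$ of $G[u]$ to the queue and mark $u$ and $v$. Keep a list $F$ of these edges, and sum the degrees along the way to obtain $\overline\Delta$.

**Phase 2: Completion.** Label each vertex with its component in $(V,F)$. Run a breadth-first search (BFS) on $G$ from vertex 1. Whenever the search discovers a vertex whose component contains no previously discovered vertex, append the edge that led to it. Throughout this phase, end a round after every $\lceil\overline\Delta\rceil$ steps.

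**Theorem 3.** *The edges of a spanning tree of a connected, undirected, unweighted graph can be enumerated with delay $O(\overline\Delta)$ and no preprocessing. The algorithm uses $O(n)$ space, including $O(n)$ lazy-initialized memory.*

*Proof.* **Correctness.** Each edge added to $F$ has an endpoint that no earlier edge touches, so $F$ is a forest. Phase 2 joins each of its components, except that of vertex 1, by exactly one edge to a component that the search entered earlier. The result is a spanning tree, and no edge is appended twice.

**Time Complexity.** A round of Phase 1 takes constant time. After $j\le n$ rounds, the vertices $1,\dots,j$ are all endpoints of appended edges, so there are at least $j/2$ such edges. Phase 2 takes $O(m)=O(\overline\Delta n)$ steps and hence $O(n)$ rounds. Lemma 2 applies with $D=\overline\Delta$.

**Space Complexity.** The marks, the forest, the labels and the BFS each take $O(n)$ space. Only the marks need lazy initialization. ∎

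### 3.2 Undirected Minimum Spanning Trees

Let $\mathcal A$ be an MST algorithm whose time and space on $G$ are at most $\mathcal T$ and $\mathcal S$, whatever the edge weights. We have $\mathcal T\in\Omega(m)$, since an edge that $\mathcal A$ neither inspects nor outputs could be the lightest one. As is implicit in [5], computing the number $\mathcal T$ is understood to fit into $O(n+\mathcal S)$ space.

**Theorem 4.** *The edges of an MST of a connected, undirected, edge-weighted graph can be enumerated in $O(n+\mathcal S)$ space, without lazy-initialized memory,*

- *(a) with no preprocessing and delay $O(\max(\Delta,\mathcal T/n))$, if $\mathcal T$ is computable in $O(\Delta n)$ steps;*
- *(b) with preprocessing $O(n)$ and delay $O(\mathcal T/n)$, if $\mathcal T$ is computable in $O(\overline\Delta n)$ steps.*

*Proof.* Set $d=\Delta$ in case (a) and $d=\lceil2\overline\Delta\rceil$ in case (b), and let
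$$U=\{u\in V:\deg(u)\le d\}.$$
In case (a), we have $U=V$ and nothing needs to be prepared. In case (b), preprocessing computes $d$ and lists $U$ in two passes over the degrees. At most half of the vertices have more than twice the average degree. So in both cases $|U|\ge n/2$, and $\mathcal T$ is computable in $O(dn)$ steps.

**Phase 1: Selection.** Spend one round on each $u\in U$, in increasing order. Find $e(u)=\{u,v\}$ and append it, unless $v<u$, $v\in U$ and $e(v)=e(u)$. The last condition is tested by scanning $G[v]$, and only if the first two hold. In case (a), obtain $d$ along the way as the largest degree seen.

**Phase 2: Completion.** Compute $\mathcal T$, ending a round after every $d$ steps. From then on, end a round after every $d+\lceil\mathcal T/n\rceil$ steps. Run $\mathcal A$ to obtain an MST $M$. Build a table of $e(u)$ for $u\in U$, and append each edge of $M$ that is not the table entry of either endpoint.

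**Correctness.** Phase 1 appends each edge of $F=\{e(u):u\in U\}$ exactly once, namely at the first vertex that selects it. By Lemma 1, we have $F\subseteq M$. Phase 2 appends $M\setminus F$.

**Time Complexity.** A round of Phase 1 scans at most two lists, each of length at most $d$. After $j\le n/2\le|U|$ rounds, $j$ vertices are endpoints of appended edges, so there are at least $j/2$ such edges.

Computing $\mathcal T$ takes $O(dn)$ steps, and the rest of Phase 2 takes $O(dn+\mathcal T)$ steps. Each of the two parts therefore takes $O(n)$ rounds. Lemma 2 gives delay $O(d+\mathcal T/n)$. This proves (a), and it proves (b) because there $d\in O(m/n)\subseteq O(\mathcal T/n)$.

**Space Complexity.** Besides the space of $\mathcal A$, we store $U$, $M$, the table and the queue, each of size $O(n)$. The table is initialized in the ordinary way during Phase 2. ∎

**Remark 5.** A black box that does arithmetic on weights may not accept our tie breaking. For such a black box, build the table first and then run $\mathcal A$ with weights $w'$ that are strictly lower than $w$ on $F$ and equal to $w$ elsewhere. One can subtract 1, or use a new minimum weight as in [5]. The table lets us supply these weights in constant time per access.

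Let $\delta=w-w'$, where $w$ denotes the original weights. By Section 2.2 and Lemma 1, some MST $M^*$ for $w$ contains $F$. Every spanning tree $M$ satisfies
$$w'(M)=w(M)-\delta(M\cap F)\ \ge\ w(M^*)-\delta(F)=w'(M^*),$$
with equality exactly when $M$ is an MST for $w$ that contains $F$. So $\mathcal A$ returns such a tree, and the rest of the proof is unchanged.

The proof of Theorem 4 also works for other thresholds.

**Corollary 6.** *In the setting of Theorem 4(b), suppose that $m$ and an integer $d\ge2\overline\Delta$ are given with the input. Then the edges of an MST can be enumerated with preprocessing $O(m/d)$ and delay $O(d+\mathcal T/n)$.*

*Proof.* Define $U$ with this $d$. At most $h=\lfloor2m/d\rfloor\le n/2$ vertices lie outside $U$. Test the degrees of the vertices $1,\dots,h$ during preprocessing, and test one more vertex at the start of each round while any remain. Keep the members of $U$ found in this way in a list.

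For every $j\le|U|$, at least $j$ members have been found when round $j$ needs the $j$-th one. The proof of Theorem 4 now applies unchanged. ∎

For example, let $m,\mathcal T\in O(n)$ and $\Delta\in\Theta(n^{1/2})$. If $m$ is given, we obtain preprocessing $O(n^{3/4})$ and delay $O(n^{1/4})$. These parameters lie in the region left open in [5, Figure 4].

### 3.3 Directed Unweighted Spanning Trees

A directed spanning tree with root $r$ is a spanning tree whose edges all point away from $r$. As in [4, 5], a BFS finds one. Lemma 2 supplies the delay bound.

**Corollary 7.** *Let $G$ be an unweighted directed graph in which every vertex is reachable from a given root $r$. The edges of a directed spanning tree with root $r$ can be enumerated with delay $O(\Delta^+)$ and no preprocessing. The algorithm uses $O(n)$ space, including $O(n)$ lazy-initialized memory.*

*Proof.* Run a BFS from $r$ with lazy-initialized marks, and append every edge that discovers a vertex. Let each round scan the outgoing edges of one vertex. There are $n$ rounds of $O(\Delta^+)$ steps. After $j<n$ rounds, the vertex for round $j+1$ has already been discovered, so at least $j$ edges have been appended. Apply Lemma 2. ∎

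## 4 Conclusions and Future Work

All enumeration upper bounds of [5] follow from two counts: the first $j\le n/2$ rounds yield at least $j/2$ edges, and the whole computation fits into $O(n)$ rounds. Other problems in which a constant fraction of the solution can be found locally may admit the same treatment.

Two assumptions deserve further study. Like the original theorems, Theorem 4 needs $\mathcal T$ to be cheap to compute, and our proof uses this only to set the length of the later rounds. Corollary 6 additionally needs $m$ to be given. We leave open whether these assumptions can be dropped.

## References

[1] O. Borůvka. O jistém problému minimálním. *Práce Moravské přírodovědecké společnosti* 3:37–58, 1926.

[2] F. Capelli and Y. Strozecki. Geometric amortization of enumeration algorithms. arXiv:2108.10208, 2021.

[3] N. Carmeli and M. Kröll. On the enumeration complexity of unions of conjunctive queries. *ACM Transactions on Database Systems* 46(2), 2021.

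[4] K. Casel, T. Friedrich, S. Neubert and M. L. Schmid. Shortest distances as enumeration problem. arXiv:2005.06827.

[5] K. Casel and S. Neubert. Emit as you go: Enumerating edges of a spanning tree. arXiv:2502.10279, 2025.

[6] B. Chazelle. A minimum spanning tree algorithm with inverse-Ackermann type complexity. *Journal of the ACM* 47(6):1028–1047, 2000.

[7] S. Deep, X. Hu and P. Koutris. Enumeration algorithms for conjunctive queries with projection. arXiv:2101.03712.

[8] J. Erickson. *Algorithms*, Chapter 7. 2019.

[9] M. L. Fredman and D. E. Willard. Trans-dichotomous algorithms for minimum spanning trees and shortest paths. *Journal of Computer and System Sciences* 48(3):533–551, 1994.

[10] L. A. Goldberg. *Efficient Algorithms for Listing Combinatorial Structures*. PhD thesis, University of Edinburgh, 1991.

[11] S. Pettie and V. Ramachandran. An optimal minimum spanning tree algorithm. *Journal of the ACM* 49(1):16–34, 2002.
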